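# Optimal Regret for Jamming Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** How quickly can a jammer learn its best signaling scheme, power and pulsing ratio from error feedback alone? Amuru, Tekin, van der Schaar and Buehrer proved a regret bound that is at best $O(Nn^{3/4}\log^{1/4}n)$ for $n$ time slots and $N$ signaling schemes. We give an algorithm that uses the same feedback and has regret $O(\sqrt{Nn}\log n)$, uniformly over victims of bounded amplitude and over all fading laws on the jamming link. A matching lower bound shows that both $\sqrt N$ and the full logarithm are necessary. The same algorithm has regret $O(\sqrt n)$ against each fixed victim that can be jammed at all. No algorithm improves this to $o(\sqrt n)$, even for coherent BPSK without fading. Both upper bounds also hold for victims that change strategy in an i.i.d. manner.

## I. Introduction

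A jammer with limited average power can often cause more errors by transmitting in short, strong pulses. The best pulsing ratio and waveform depend on the victim's modulation and on the channel [2], [3], which the jammer seldom knows. The time needed to learn them is therefore one measure of a link's vulnerability.

Amuru, Tekin, van der Schaar and Buehrer [1] posed this as a multi-armed bandit (MAB) problem with one discrete and two continuous action coordinates. Their Jamming Bandits (JB) algorithm runs UCB1 on a grid, following Kleinberg [4]. Their main result, Theorem 2 of [1], bounds the regret by
$$O\Big(N\,n^{\frac{\alpha+2}{2(\alpha+1)}}(\log n)^{\frac{\alpha}{2(\alpha+1)}}\Big),$$
where $\alpha\le1$ is a Hölder exponent of the reward. Thornton and Buehrer [5] later obtained faster learning in simulations by assuming a linear reward model, but without a convergence guarantee.

General bandit theory does not settle the rate. For arbitrary Hölder rewards the exponent above is optimal, and rates near $\sqrt n$ require conditions on the maxima [6]. Higher smoothness lowers the exponent but leaves it above $1/2$ [7]. Kernel methods give $\sqrt{n\gamma_n}$ up to logarithms, where $\gamma_n$ is the information gain [8]. For the standard analytic kernels, the recent upper and lower bounds of Ma and Scarlett [9] still differ by $\sqrt{\log n}$. Table I compares these results with ours.

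**Table I. Comparison with related regret bounds**

| | JB [1] | Smooth bandits [7] | Analytic kernels [9] | This paper |
|---|---|---|---|---|
| Structure used | Hölder continuity | smoothness $\beta$, two variables | bounded kernel norm | the signal model |
| Uniform upper bound | $Nn^{3/4}\log^{1/4}n$ at best | $\tilde O(n^{\frac{\beta+2}{2\beta+2}})$ | $\sqrt{n\gamma_n}$ | $\sqrt{Nn}\log n$ |
| Gap to lower bound | no lower bound | logarithmic | $\sqrt{\log n}$ | constant |

We first show that the reward is built from functions of the logarithm of the peak power that are holomorphic in a strip of fixed width. We then show that, whatever has been sampled, the actions split into a small number of cells, each of which behaves like a bandit problem of bounded dimension. The cells are counted through the zeros of a random determinant. This lets us avoid the union bound that would cost an extra logarithmic factor.

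Several tools are borrowed. The link between the length of a curve and the zeros of a Gaussian function is the one explained by Edelman and Kostlan [10]. The algorithm uses MOSS [11] and barycentric spanners [12], and its exploration rule is inspired by inverse gap weighting [13], [14]. The first lower bound combines the averaging argument of [15] with Fourier inversion as used in deconvolution [16]. The second adapts the "uninformative price" argument of [17].

Section II gives the system model. Section III presents the algorithm and the bounds for a static victim, Section IV treats time-varying victims, and Section V concludes. The proofs are in the appendices.

## II. System Model

In each time slot the victim sends $D$ symbols, drawn uniformly from a finite constellation in $\mathbb C=\mathbb R^2$ with at least two points. The receiver uses minimum-distance detection. The jammer hits each symbol with probability $\rho$. With average power $P$, its peak power is $v=P/\rho$. A symbol $X$ is received as
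$$X+\sqrt v\,hJ+G\quad\text{if it is hit},\qquad X+G\quad\text{otherwise}.$$
Here $G$ is standard Gaussian noise in $\mathbb R^2$, $J$ is the jamming symbol, with $E|J|^2\le1$, and $h\in\mathbb C$ is the gain of the jamming link. All these variables are independent, within and across symbols.

The constellation and the law of $h$ are unknown to the jammer. A constant $h$ gives the coherent model of [1]. We allow any law, which covers random phase offsets and fading.

The jammer knows $D$ and an *amplitude bound* $B\ge2$: every constellation point and every corner of a decision region has modulus at most $B$. Every constellation has such a bound. For PAM, PSK and square QAM of any order, one can take $B=\max(2,\sqrt{3E|X|^2})$. The pair $(B,D)$ replaces the Hölder parameters that JB takes as input.

We write $\varphi$ and $Q$ for the standard normal density and tail function.

## III. Jamming Against a Static Victim

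### A. Actions

An action is a triple $a=(\mathcal J,P,\rho)$ with $P\in[1,P_{\max}]$ and $\rho\in(0,1]$. The signaling scheme $\mathcal J$ is the law of $J$, chosen from a library of $N$ schemes. The library in [1] is $\{\mathrm{AWGN},\mathrm{BPSK},\mathrm{QPSK}\}$; we take AWGN to be circularly symmetric.

Let $e_{\mathcal J}(v)$ and $e_0$ be the error probabilities of a symbol that is hit and of one that is not. The symbol error rate is
$$S(a)=e_0+\rho\,\big(e_{\mathcal J}(v)-e_0\big).$$

### B. MAB formulation

Let $\mathbf E_t\in\{0,1\}^D$ be the error pattern in slot $t$. The jammer observes only the reward
$$C_t=\Lambda(\mathbf E_t)/P_t,$$
where $\Lambda:\{0,1\}^D\to[-1,1]$ is fixed and need not be known. The two objectives of [1] are $\Lambda=(SER_t-SER_{target})_+$ and $\Lambda=(PER_t-PER_{target})_+$, where $SER_t$ and $PER_t$ are the symbol and packet error rates in the slot.

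Let $\psi(S)$ be the mean of $\Lambda$ under i.i.d. Bernoulli($S$) errors. It is a polynomial, and the mean reward is $f(a)=\psi(S(a))/P$. We define
$$f^*=\sup_af(a),\qquad \Delta(a)=f^*-f(a),\qquad R_n=E\sum_{t=1}^n\Delta(a_t).$$
If the positive part is meant to apply to the true error rate, one can take $\Lambda$ to be the observed rate minus the target. Our upper bounds then carry over, because $x_+-y_+\le x-y$ for $x\ge y$.

The notation $\lesssim$ hides factors polynomial in $B$, $D$ and $\log P_{\max}$, and nothing else.

**Theorem 1.** *Let $w=1/(250BD)$. There are functions $u_{\mathcal J,k}$, holomorphic and bounded by $2$ in the strip $|\operatorname{Im}\zeta|<w$ and with values in $[-1,1]$ on the real axis, such that*
$$f(\mathcal J,P,\rho)=\frac1P\sum_{k=0}^D\binom Dk\rho^k(1-\rho)^{D-k}\,u_{\mathcal J,k}(\log v).\tag{1}$$
*The function $u_{\mathcal J,0}$ is a constant $u_0$, the mean of $\Lambda$ without jamming.*

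*Proof:* See Appendix A.

**Corollary 1.** *The function $f$ is $(3/w)$-Lipschitz in each of $\log P$ and $\log\rho$, and $|f(a)-u_0/P|\le2D\rho$.*

*Proof:* Cauchy's estimate gives $|u'_{\mathcal J,k}|\le2/w$ on the real axis. A Bernstein polynomial of degree $D$ with coefficients in $[-1,1]$ is $2D$-Lipschitz on $[0,1]$. Both claims follow from (1). ∎

We call the victim *jammable* if $f^*>\max(u_0,0)$. For the objectives of [1] with targets below one, this holds whenever the library contains AWGN and $h$ is not almost surely zero. Indeed, $\psi$ is then strictly increasing, and extra Gaussian noise strictly raises the probability of leaving a convex decision region.

### C. Proposed algorithm

The algorithm works in rounds of length $T=2,4,8,\dots$. We first define its ingredients. Put $r=D+1$.

*Blocks.* A block consists of the actions with a given scheme and with $\log v$ in a given interval $[iw/4,(i+1)w/4)$. Within a block, let
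$$x(a)=\frac{\log v-\text{midpoint of the interval}}{w}\in[-\tfrac18,\tfrac18].$$
Let $\mathbf e_k(x)\in\ell^2(\{0,\dots,D\}\times\mathbb N_0)$ have $k$th row $(1,x,x^2,\dots)$ and all other rows zero. Set
$$\Phi(a)=\frac{2\sqrt r}{P}\sum_{k=0}^D\binom Dk\rho^k(1-\rho)^{D-k}\,\mathbf e_k(x(a)).$$
The Taylor coefficients of a function bounded by $2$ in the unit disc have $\ell^2$ norm at most $2$. By Theorem 1, each block therefore has a vector $\theta$ such that
$$f(a)=\langle\theta,\Phi(a)\rangle,\qquad\|\theta\|\le1,\qquad\|\Phi(a)\|^2\le5r.\tag{2}$$

*Estimates.* A design $\xi$ is a finite list of actions, possibly with repetitions. After playing it, we form the ridge estimate separately in each block:
$$V=I+\sum_t\Phi(a_t)\Phi(a_t)^\top,\qquad\hat f(a)=\Big\langle\Phi(a),V^{-1}\sum_tC_t\Phi(a_t)\Big\rangle,\qquad\sigma(a)=\|V^{-1/2}\Phi(a)\|.$$
The sums run over the entries of $\xi$ in that block. Let $\Pi_x$ be the orthogonal projection onto the $r$-dimensional span of the vectors $V^{-1/2}\mathbf e_k(x)$. The unit vector $y(a)=V^{-1/2}\Phi(a)/\sigma(a)$ lies in the range of $\Pi_{x(a)}$.

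*Cells.* Let $A$ be a finite action set. In each block, list the values $x_1<x_2<\cdots$ that $x(a)$ takes on $A$. Cut this list from left to right into maximal runs along which
$$\sum_i\|\Pi_{x_{i+1}}-\Pi_{x_i}\|\le\frac1{16r},\tag{3}$$
in operator norm. The actions belonging to one run form a cell. The cell's projection $\Pi$ is the one at its first point. Cells depend on the design but not on the rewards it produces.

*Size.* Cover the values $x(a)$, $a\in A$, block by block, with closed intervals of lengths $\eta_j\in(0,1/4]$. Define
$$K(A)=\min_{\text{covers}}\ \sum_j\Big\lceil\frac{\log T}{\log(1/\eta_j)}\Big\rceil.\tag{4}$$

*Grids.* Let $\mathcal G(\eta)$ consist, for each scheme, of the coarsest regular grid of spacing at most $\eta$, corners included, on the rectangle $(\log P,\log\rho)\in[0,\log P_{\max}]\times[-\log T,0]$.

We use two known facts.

- MOSS, run for $m$ slots on $k$ arms with rewards in $[-1,1]$, has expected regret at most an absolute constant times $\sqrt{km}$ [11].
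- A finite set of vectors in an $r$-dimensional space has a *barycentric spanner*. This is a subset of at most $r$ vectors of which every member is a linear combination with coefficients in $[-1,1]$ [12].

---

**Algorithm 1: One round of length $T$**

1. Set $A=\mathcal G(1/T)$, $\eta=T^{-1/10}$ and $m=\lceil4\eta^{-2}\log T\rceil$.
2. If $m|\mathcal G(\eta)|\le\sqrt T$, screen $A$ as follows. Play each action of $\mathcal G(\eta)$ exactly $m$ times. For $a\in A$, let $\tilde f(a)$ be the sample mean at the nearest point of $\mathcal G(\eta)$ with the same scheme. Delete $a$ if $\tilde f(a)<\max_A\tilde f-14\eta/w$.
3. Run Algorithm 2 on $A$ until the round ends.

---

**Algorithm 2: Inner loop on $A$**

Set $K=K(A)$ and $\xi_0=\emptyset$. In phase $\ell=0,1,\dots$, put $\epsilon_\ell=2^{-\ell}$ and do the following.

1. Play all of $\xi_\ell$ afresh. Compute $\hat f_\ell$, $\sigma_\ell$ and the cells from these plays only.
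2. In each cell, choose as candidate a maximizer of $\hat f_\ell-\sigma_\ell^2/\epsilon_\ell$.
3. Run MOSS on the candidates for $K4^\ell$ slots. Let $\mu_\ell$ be the average reward obtained.
4. Let $U_\ell=\{a\in A:\ \sigma_\ell(a)\ge\epsilon_\ell,\ \hat f_\ell(a)+\sigma_\ell(a)^2/\epsilon_\ell\ge\mu_\ell\}$. In each cell, select actions giving a barycentric spanner of the vectors $\Pi y(a)$ with $a\in U_\ell$. Form $\xi_{\ell+1}$ by appending to $\xi_\ell$ exactly $\lceil64r^2/\sigma_\ell(b)^2\rceil$ copies of each selected action $b$.

---

### D. Upper bounds on the regret

**Theorem 2.** *The algorithm has the following guarantees.*

*(i) For every victim with amplitude bound $B$ and every $n\ge2$,*
$$R_n\lesssim\sqrt{Nn}\,\log n.$$

*(ii) If the victim is also jammable, then $R_n=O(\sqrt n)$. More precisely, the optimal actions have only finitely many pairs $(\mathcal J,\log v)$, say $q$. There is $\kappa\ge1$ such that, as $\epsilon\to0$, every action with $\Delta(a)\le\epsilon$ shares its scheme with one of these pairs and differs from it by $O(\epsilon^{1/\kappa})$ in $\log v$. For any such $\kappa$,*
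$$\limsup_{n\to\infty}R_n/\sqrt n\lesssim\sqrt{q\kappa}.$$

*Proof:* See Appendices B and C.

**Remark 1.** Compared with Theorem 2 of [1], part (i) lowers the exponent of $n$ from at least $3/4$ to $1/2$ and replaces $N$ by $\sqrt N$. In part (ii), a unique nondegenerate optimum has $q=1$ and $\kappa=2$, so the asymptotic bound does not depend on $N$. The time at which this regime begins depends on the victim and the library.

**Remark 2.** Theorem 1 and existing kernel bounds would not give these rates. There are of order $N\log n$ relevant blocks, each with information gain of order $\log^2n$. Even a bound of $\sqrt{n\gamma_n}$ would thus give only $\sqrt{Nn}\log^{3/2}n$.

### E. Lower bounds on the regret

In this subsection, $\Lambda$ is any nonconstant, nondecreasing function with values in $[0,1]$, such as either objective of [1]. The bounds hold even if the jammer knows $\Lambda$ and observes the whole error pattern.

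**Theorem 3.** *There are an absolute constant $c_0>0$ and constants $c,n_0>0$, depending only on $\Lambda$ and $P_{\max}$, with the following property. Let $n\ge n_0$ and $1\le m\le n^{c_0}$. Suppose the library contains the $m$ rotated BPSK schemes $J=\pm e^{i\pi l/m}$, $0\le l<m$. Then for every algorithm there is a law of $h$ such that, against the constellation $\{\pm2\}$,*
$$R_n\ge c\sqrt{mn}\,\log n.$$

*Proof:* See Appendix D.

**Corollary 2.** *Fix $B$, $\Lambda$ and $P_{\max}$. For the library of [1], the minimax regret is $\Theta(\sqrt n\log n)$. For the hardest library of size $N\le n^{c_0}$, it is $\Theta(\sqrt{Nn}\log n)$.*

The hard channels in Theorem 3 have fading and depend on $n$. The next result shows that Theorem 2(ii) is optimal already in the coherent model.

**Theorem 4.** *Take the library of [1]. For every algorithm there are a constellation $\{\pm s\}$ with $s\le2$ and a constant gain $h>0$ such that $\limsup_nR_n/\sqrt n>0$.*

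*Proof:* See Appendix E.

## IV. Jamming Against a Time-Varying Victim

Call a constellation together with a law of $h$ a *strategy*. Suppose that a new strategy is drawn in each slot, independently, from an unknown distribution on strategies with amplitude bound $B$. The mean reward becomes $f(a)=E\,\psi(S(a))/P$, where the expectation is over the strategy. Regret and jammability are defined as before.

**Theorem 5.** *Theorems 1 and 2 hold for such victims, with the same algorithm.*

*Proof:* Appendices A–C are written to cover this case.

**Remark 3.** Theorem 6 of [1] extends the JB bound to finitely many strategies. Theorem 5 allows any distribution, including continuous power control and block fading. Its rates are optimal because static victims are a special case.

## V. Conclusion

The regret of learning to jam is of order $\sqrt n$ against a fixed jammable victim and of order $\sqrt{Nn}\log n$ in the worst case, and one algorithm attains both rates. The uniform constant is polynomial in the amplitude bound and the slot length. We have not optimized it and make no claim about short horizons. We have also not determined how much of the logarithm is needed in the worst case when fading is excluded.

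## Appendix A: Proof of Theorem 1

Let $b\in[-2B,2B]$, and let $\zeta\in\mathbb C$ satisfy $|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|/(2B)$. Then $(\operatorname{Im}\zeta)^2\le\frac12(\operatorname{Re}\zeta-b)^2+2$, so
$$|\varphi(b-\zeta)|\le1.1\,e^{-(\operatorname{Re}\zeta-b)^2/4}.$$
It follows that
$$|\zeta\,\varphi(b-\zeta)|\le4B,\qquad|Q(b-\zeta)|\le6.\tag{5}$$
The second bound comes from integrating along the segment from $0$ to $\zeta$.

Fix a strategy, a constellation point and a value $z\in\mathbb R^2$ of $hJ$. Let $\mathcal R$ be the point's decision region, translated so that the point is the origin. This is a convex polygon, possibly unbounded. Its boundary consists of segments in the disc of radius $2B$ and at most four rays starting in that disc; a full boundary line counts as two rays.

At jamming amplitude $\tau$, the probability of a correct decision is
$$F(\tau)=\int_{\mathcal R}\varphi(y_1-\tau z_1)\varphi(y_2-\tau z_2)\,dy.$$
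This function is entire, and the integrand does not depend on the choice of orthonormal coordinates. With $\mathbf n$ the outer normal, the divergence theorem gives
$$\tau F'(\tau)=-\int_{\partial\mathcal R}\tau\,(z\cdot\mathbf n)\,\varphi(y_1-\tau z_1)\varphi(y_2-\tau z_2)\,dl.$$

Let $|\arg\tau|\le1/(4B)$, so that (5) applies to every real multiple of $\tau$.

- For the segments, choose coordinates with $z_2=0$. Convexity gives $\int_{\partial\mathcal R}|\mathbf n_1|\varphi(y_2)\,dl\le2$. The segments therefore contribute at most $8B$ in total.
- For a ray starting at $(b_1,b_2)$, choose the second axis along the ray. Its contribution has modulus $|\tau z_1\varphi(b_1-\tau z_1)\,Q(b_2-\tau z_2)|\le24B$.

Hence $|\tau F'(\tau)|\le104B$, whatever $z$ is. For $|\operatorname{Im}\zeta|<w$ we obtain
$$|F(e^{\zeta/2})-F(e^{\operatorname{Re}\zeta/2})|\le52Bw\le\frac1{4D}.$$
Now average over the constellation point and $z$. The function $e_{\mathcal J}(e^\zeta)$ is holomorphic in the strip and satisfies $|e_{\mathcal J}|+|1-e_{\mathcal J}|\le1+1/(2D)$ there.

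Let $u_{\mathcal J,k}(\log v)$ be the mean of $\Lambda$ given that exactly $k$ symbols are hit. Then (1) holds. This mean is an average, over strategies and sets of hit symbols, of sums
$$\sum_{\mathbf E\in\{0,1\}^D}\Lambda(\mathbf E)\prod_{i=1}^Dp_i^{E_i}(1-p_i)^{1-E_i},\qquad p_i\in\{e_0,e_{\mathcal J}(v)\}.$$
Each sum is holomorphic in the strip and bounded by $(1+1/(2D))^D\le2$. So is the average. ∎

## Appendix B: Analysis of the Inner Loop

**Lemma 1.** *For any design with $|\xi|\le T$, the number of cells is $\lesssim K(A)$.*

*Proof:* Fix a block, and points $x_1<\dots<x_p$ of $[-\frac18,\frac18]$ that lie in an interval of length $\eta\le1/4$. We claim that
$$\sum_{i<p}\|\Pi_{x_{i+1}}-\Pi_{x_i}\|\le\frac{Cr\log(rT)}{\log(1/\eta)}\tag{6}$$
for an absolute constant $C$. Between the starting points of two consecutive runs, the sum in (3) exceeds $1/(16r)$. So (6) implies that at most $1+16Cr^2\log(rT)/\log(1/\eta)$ runs start in the interval. Summing over an optimal cover in (4) then proves the lemma.

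To prove (6), let $g_0,\dots,g_D$ be independent isonormal processes on $\ell^2$, that is, centered Gaussian processes with $E\,g_j(y)g_j(y')=\langle y,y'\rangle$. Define
$$W(x)=\det\big[g_j(V^{-1/2}\mathbf e_k(x))\big]_{j,k=0}^D.$$
The entries are power series whose coefficients have variance at most one. Thus $W$ is almost surely holomorphic in the unit disc.

*Movement of the projection forces sign changes.* Let $\vartheta_0\ge\dots\ge\vartheta_D$ be the principal angles between the ranges of $\Pi_x$ and $\Pi_{x'}$, so that $\|\Pi_x-\Pi_{x'}\|=\sin\vartheta_0$. These ranges have orthonormal bases $(y_k)$ and $(y_k')$ with $\langle y_k,y'_l\rangle=\delta_{kl}\cos\vartheta_k$. The variables $W(x)$ and $W(x')$ are fixed nonzero multiples of $\det[g_j(y_k)]$ and $\det[g_j(y'_k)]$.

Condition on the columns with $k\ge1$ in both matrices. They are independent of the two columns with $k=0$. The determinants then become nonzero centered jointly Gaussian variables, with correlation at most $\cos\vartheta_0$ in modulus. Two such variables with correlation $\varrho$ have opposite signs with probability $\arccos(\varrho)/\pi$. Hence
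$$\Pr\big(W(x)W(x')<0\big)\ge\vartheta_0/\pi\ge\|\Pi_x-\Pi_{x'}\|/\pi.$$
The left side of (6) is therefore at most $\pi E\mathcal Z$, where $\mathcal Z$ is the number of zeros of $W$ in $[x_1,x_p]$.

*Counting zeros.* For complex $|z|\le7/8$, each entry has second moment at most $1/(1-|z|^2)\le5$. Hadamard's inequality and independence of the rows give $E|W(z)|^2\le(5r)^r$. Thus $E\log|W(z)|\le\frac r2\log(5r)$.

By (2), $V\preceq(1+5rT)I$. The vectors $\mathbf e_k(x_1)$ are orthogonal and have norm at least one. So the Gram matrix $\Sigma$ of the vectors $V^{-1/2}\mathbf e_k(x_1)$ satisfies $\Sigma\succeq(1+5rT)^{-1}I$. The variable $|W(x_1)|$ is distributed as $\sqrt{\det\Sigma}$ times a product of $r$ independent chi variables, each with expected logarithm at least $-1$. Hence
$$E\log|W(x_1)|\ge-\tfrac r2\log(1+5rT)-r.$$
Jensen's formula on the circle of radius $3/4$ about $x_1$ now gives
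$$E\mathcal Z\cdot\log\frac3{4\eta}\le\frac r2\log\big(5r(1+5rT)\big)+r.$$
Since $\log\frac3{4\eta}\ge\frac34\log\frac1\eta$, this proves (6). ∎

**Lemma 2.** *Condition on the history before phase $\ell$.*

*(a) For each $a$, $E(\hat f_\ell(a)-f(a))^2\le\sigma_\ell(a)^2$.*

*(b) Each cell has a random variable $Z\ge0$ with $EZ^2\le4r$ such that $|\hat f_\ell-f|\le Z\sigma_\ell$ throughout the cell.*

*(c) We have $\sigma_{\ell+1}\le\sigma_\ell$ everywhere, and $\sigma_{\ell+1}\le\sigma_\ell/4$ on $U_\ell$.*

*Proof:* Within a block, $\hat f_\ell(a)-f(a)=\sigma_\ell(a)\langle y(a),\zeta\rangle$, where
$$\zeta=V^{-1/2}\Big(\sum_t\big(C_t-f(a_t)\big)\Phi(a_t)-\theta\Big).$$
The noise terms are independent and centered, with variance at most one. For any vector $y$, writing $y'=V^{-1/2}y$, we get
$$E\langle y,\zeta\rangle^2\le\sum_t\langle y',\Phi(a_t)\rangle^2+\|y'\|^2=\|y\|^2.$$
This proves (a). It also gives $E\|M\zeta\|^2\le\operatorname{rank}(M)\|M\|^2$ for any fixed operator $M$ of finite rank.

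For (b), take
$$Z=\|\Pi\zeta\|+\sum_i\|(\Pi_{x_{i+1}}-\Pi_{x_i})\zeta\|,$$
with the sum along the cell's run. For $a$ in the cell, $|\langle y(a),\zeta\rangle|\le\|\Pi_{x(a)}\zeta\|\le Z$. Minkowski's inequality and (3) give $(EZ^2)^{1/2}\le\sqrt r+\sqrt{2r}/(16r)\le2\sqrt r$.

For (c), let $V'\succeq V$ belong to $\xi_{\ell+1}$. The operator $M=V'^{-1/2}V^{1/2}$ is a contraction, and $\sigma_{\ell+1}(a)/\sigma_\ell(a)=\|My(a)\|$. This gives the first claim.

An action that appears $m$ times in a design has $\sigma\le m^{-1/2}$. So each selected action $b_i$ has $\|My(b_i)\|\le1/(8r)$. By (3), $\|y(a)-\Pi y(a)\|\le1/(16r)$ throughout the cell. For $a\in U_\ell$, the spanner property therefore gives
$$y(a)=\sum_i\lambda_iy(b_i)+z,\qquad|\lambda_i|\le1,\qquad\|z\|\le\frac{r+1}{16r}\le\frac18.$$
Hence $\|My(a)\|\le1/4$. ∎

**Proposition 1.** *Over at most $T$ slots, the expected regret of Algorithm 2 against the best action in $A$ is $\lesssim\sqrt{K(A)\,T}$.*

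*Proof:* Let $a^\circ$ be the best action in $A$ and $f^\circ=f(a^\circ)$. We may assume $K\le T$, since otherwise the claim is trivial. Let $\bar\ell$ be the least $\ell$ with $K4^\ell\ge T$.

Run phases $0,\dots,\bar\ell$ regardless of the deadline, but stop after Step 1 of the first phase with $|\xi_\ell|>T$. This run lasts at least $T$ slots, so it suffices to bound its regret. Lemma 1 applies whenever Steps 2–4 are executed. Quantities that belong to unexecuted steps are taken to be zero.

*The best action stays well estimated.* Let $\chi_\ell=\sigma_\ell(a^\circ)/\epsilon_\ell$ if phase $\ell$ reaches Step 2, and $\chi_\ell=0$ otherwise. Condition on the history before such a phase.

The difference $\mu_\ell-f^\circ$ is at most an average of $K4^\ell$ martingale differences, each with variance at most one. Hence $E(\mu_\ell-f^\circ)_+^2\le\epsilon_\ell^2$. If $\chi_\ell\ge1$ and $a^\circ\notin U_\ell$, then
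$$(\mu_\ell-f^\circ)_++|\hat f_\ell(a^\circ)-f^\circ|>\chi_\ell\,\sigma_\ell(a^\circ).$$
By Lemma 2(a), the left side has $L^2$ norm at most $2\sigma_\ell(a^\circ)$. So $\Pr(a^\circ\notin U_\ell)\le4/\chi_\ell^2$, a bound that is trivial when $\chi_\ell<1$.

By Lemma 2(c), $\chi_{\ell+1}\le\chi_\ell/2$ if $a^\circ\in U_\ell$, and $\chi_{\ell+1}\le2\chi_\ell$ always. Therefore
$$E\chi_{\ell+1}^2\le\tfrac14E\chi_\ell^2+16.$$
Since $\chi_0^2\le5r$, we conclude that $E\chi_\ell^2\le5r+22$ for all $\ell$.

*Regret in Step 3.* Let $b$ be the candidate in the cell of $a^\circ$. In that cell,
$$|\hat f_\ell-f|\le Z\sigma_\ell\le\sigma_\ell^2/\epsilon_\ell+\epsilon_\ell Z^2/4.$$
The choice of $b$ then gives $f^\circ-f(b)\le\epsilon_\ell(2\chi_\ell^2+Z^2/2)$, which has expectation $\lesssim\epsilon_\ell$. There are $\lesssim K$ candidates. By the MOSS bound, Step 3 has expected regret
$$\lesssim\sqrt{K\cdot K4^\ell}+K4^\ell\epsilon_\ell\lesssim K2^\ell.$$
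Dividing by $K4^\ell$ and adding the martingale average, we also obtain
$$E(f^\circ-\mu_\ell)_+\lesssim\epsilon_\ell.\tag{7}$$

*Regret in Step 1.* An action $b$ selected in phase $\ell$ lies in $U_\ell$. With $Z$ the variable of its cell,
$$f^\circ-f(b)\le(f^\circ-\mu_\ell)_++\sigma_\ell(b)^2/\epsilon_\ell+Z\sigma_\ell(b).$$
Since $\sigma_\ell(b)\ge\epsilon_\ell$, one pass through its new copies has regret at most
$$2+64r^2\Big(\frac{(f^\circ-\mu_\ell)_+}{\epsilon_\ell^2}+\frac{1+Z}{\epsilon_\ell}\Big).$$
The cells are determined before the phase, there are $\lesssim K$ of them, and each has at most $r$ selected actions. By (7) and Lemma 2(b), one pass through all entries added in phase $\ell$ has expected regret $\lesssim K2^\ell$. One pass through $\xi_\ell$ therefore has expected regret $\lesssim\sum_{j<\ell}K2^j\le K2^\ell$.

Summing over the phases gives a total of $\lesssim K2^{\bar\ell}\le2\sqrt{KT}$. ∎

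## Appendix C: Proof of Theorems 2 and 5

### A. The uniform bound

By Corollary 1, the best action of $\mathcal G(1/T)$ has gap $\lesssim1/T$. Screening, if it takes place, has regret at most $2\sqrt T$.

By Hoeffding's inequality, all screening means are within $\eta$ of their expectations, except with probability at most $2/T$. On this good event, Corollary 1 gives $|\tilde f-f|\le7\eta/w$. The best grid action then survives, and every survivor has gap $\lesssim\eta$. The bad event contributes at most $4$ to the expected regret.

Proposition 1 thus bounds the regret of a round by
$$\lesssim E\big[\sqrt{K(A)\,T}\,\big].\tag{8}$$
The grid meets at most $N(1+4\log(P_{\max}T)/w)$ blocks. Covering each by one interval of length $1/4$ shows that $K(A)\lesssim N\log^2T$ always. Summing (8) over the rounds with $T\le2n$ proves part (i).

### B. The bound for a fixed victim

Let the victim be jammable. By Corollary 1, there is $\rho_0>0$ such that the gaps of actions with $\rho<\rho_0$ are bounded away from zero. Hence $f^*$ is attained, and optimal actions have $v\in[1,P_{\max}/\rho_0]$.

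**Lemma 3.** *The optimal actions have only finitely many pairs $(\mathcal J,v)$.*

*Proof:* Fix a scheme that has an optimal action. Put $\delta(v)=e_{\mathcal J}(v)-e_0$, and let $E$ average over strategies. We first show that
$$\delta(v)\ge0,\qquad\liminf_{v\to\infty}E\,\delta(v)>0.\tag{9}$$

Consider a constellation with $M$ points and decision map $\hat x$, and let $\varphi_2$ be the noise density. Interference $\tau z$ raises the error probability by
$$\frac1M\int\Big[\max_x\varphi_2(y-x)-\varphi_2\big(y-\hat x(y+\tau z)\big)\Big]dy.$$
The integrand is nonnegative. If $z$ is orthogonal to all differences of constellation points, the integral is zero for every $\tau$.

Otherwise, choose a point $x$ that does not maximize $x\cdot z$. For each $y$, we have $\hat x(y+\tau z)\ne x$ for all large $\tau$. So the integrand has positive lower limit in the interior of the decision region of $x$. This second case has positive probability for $z=hJ$, since otherwise the scheme would always earn $u_0/P<f^*$. Fatou's lemma gives (9).

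Now define
$$F(\rho,v)=E\,\psi\big(e_0+\rho\,\delta(v)\big)-f^*v\rho=\sum_{j=0}^kc_j(v)\rho^j-f^*v\rho,\qquad k=\deg\psi.$$
By Appendix A, the $c_j$ are bounded and real analytic on $(0,\infty)$. On the admissible interval $1/v\le\rho\le\min(1,P_{\max}/v)$ we have $F\le0$, with equality exactly at optimal actions. It suffices to show that every optimal $v$ is a zero of one of finitely many analytic functions, none identically zero.

If an endpoint of the interval is optimal, then $v$ is a zero of $F(1/v,v)$, $F(P_{\max}/v,v)$ or $F(1,v)$. All three are negative for large $v$, because $f^*>\max(u_0,0)$.

Otherwise $k\ge2$, and $F(\cdot,v)$ has a multiple root. Then $v$ is a zero of the resultant of $F$ and $\partial_\rho F$ with respect to $\rho$, which is analytic in $v$. We show that this resultant is nonzero for large $v$.

The leading coefficient $c_k(v)$ is a fixed nonzero multiple of $E\,\delta(v)^k$. By (9), it stays away from zero as $v\to\infty$. A multiple complex root of $F(\cdot,v)$ is also a root of
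$$F-\rho\,\partial_\rho F=\sum_{j=0}^k(1-j)c_j(v)\rho^j,$$
and the roots of this polynomial stay bounded as $v\to\infty$. But for bounded $\rho$ and large $v$, we have $\partial_\rho F=O(1)-f^*v\ne0$. So there is no multiple root for large $v$. ∎

For each scheme, $\Delta$ is real analytic near the compact rectangle $[1,P_{\max}]\times[\rho_0,1]$. If it has no zero in the rectangle, it is bounded away from zero. Otherwise, the Łojasiewicz inequality [18, Theorem 6.4] gives $c>0$ and $\kappa\ge1$ such that, on the rectangle, $\Delta$ is at least $c$ times the $\kappa$th power of the distance to its zeros there. This gives the exponent $\kappa$ in part (ii).

Screening needs $\lesssim NT^{2/5}\log^2T$ slots, so it takes place in all sufficiently long rounds. On the good event, every survivor has $\log v$ within $O(T^{-1/(10\kappa)})$ of one of the $q$ optimal pairs. For large $T$, each pair accounts for at most two blocks, and for one interval of length $T^{-1/(20\kappa)}$ in each. Hence
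$$K(A)\le2q\lceil20\kappa\rceil.$$
The bad event contributes $o(1)$ to (8). Summing over the rounds proves part (ii). ∎

## Appendix D: Proof of Theorem 3

In this appendix and the next, $c$ and $C$ denote positive constants that do not depend on $n$, $m$ or the algorithm.

### A. BPSK victims

Consider the constellation $\{\pm s\}$ with $\sqrt3<s\le2$. Interference with real part $y$ raises the error probability by
$$d(y)=\tfrac12\big[Q(s+y)+Q(s-y)\big]-Q(s).$$
We have $d'(y)=\varphi(s)e^{-y^2/2}\sinh(sy)$ and $0\le d(y)\le\min(1,y^2)$. Moreover,
$$S(a)=Q(s)+P\bar H(a),\qquad\bar H(a)=\frac1vE\,d\big(\sqrt v\operatorname{Re}(hJ)\big).$$
All error rates lie in $[Q(2),1/2]$. So the Kullback–Leibler divergence between error patterns with rates $S$ and $S'$ is at most $C(S-S')^2$.

**Lemma 4.** *The function $H(y)=d(y)/y^2$ is smooth and even, tends to $0$ at infinity, and has $H(0)>0$ and $H''(0)>0$. There is $y_s>0$ such that $H'>0$ on $(0,y_s)$, $H'<0$ on $(y_s,\infty)$ and $H''(y_s)<0$.*

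*Proof:* The function $d$ is even, entire and bounded on the real line, and
$$H(y)=\varphi(s)\Big(\frac s2+\frac{s^3-3s}{24}y^2+\cdots\Big).$$
This gives the first sentence. Next,
$$\frac{d'(y)}y=s\varphi(s)e^{-y^2/2}\prod_{j\ge1}\Big(1+\frac{s^2y^2}{\pi^2j^2}\Big).$$
As a function of $y^2$, its logarithm has a strictly decreasing derivative that goes from $s^2/6-1/2>0$ to $-1/2$. The function $y^3H'=yd'-2d$ vanishes at $0$, has derivative $y^2(d'/y)'$, and has a negative limit at infinity. It therefore rises, then falls, and crosses zero once with negative slope. ∎

**Lemma 5.** *If $\bar H^*=\sup_a\bar H(a)$ is below a small constant depending only on $\Lambda$ and $P_{\max}$, then*
$$\Delta(a)\ge c\,\big(P-1+\bar H^*-\bar H(a)\big).$$

*Proof:* Since $\Lambda$ is nonnegative, nondecreasing and nonconstant, both $\psi$ and $\psi'$ are positive on $[Q(2),1/2]$. For all small $b\ge0$, the map $P\mapsto\psi(Q(s)+Pb)/P$ thus has derivative at most $-c$ on $[1,P_{\max}]$. Hence
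$$f(a)\le\psi\big(Q(s)+\bar H(a)\big)-c(P-1).$$
The value $\bar H(a)$ depends only on $(\mathcal J,v)$, and every $v\ge1$ is available at $P=1$. So $f^*=\psi(Q(s)+\bar H^*)$, and the claim follows. ∎

For the rest of this appendix, $s=2$. We construct a fading law under which $\bar H$ is nearly flat over a range of $\log v$ of length of order $\log n$. We then hide in it a bump of width of order $1/\log n$.

### B. Inverting the channel average

Write $h=e^{t+i\vartheta}$ and $z=e^{x+i\alpha}$. For a function $\nu(t,\vartheta)$, define
$$\mathcal T\nu(z)=\int_{\mathbb R}\int_0^{2\pi}d(\operatorname{Re}hz)\,\nu(t,\vartheta)\frac{d\vartheta}{2\pi}\,dt,\qquad\bar H_\nu(a)=\frac1vE\,\mathcal T\nu(\sqrt vJ).$$
A nonnegative $\nu$ of mass at most one defines a law of $h$, with the remaining mass placed at $0$. For that law, $\bar H=\bar H_\nu$.

Let $p=1+i\omega$ with $\omega$ real, and let $k\in\mathbb Z$. A change of variables gives
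$$\mathcal T\big[e^{-pt-2ik\vartheta}\big](z)=M(\omega)\,c_k(\omega)\,e^{px+2ik\alpha},\tag{10}$$
where
$$M(\omega)=\int_0^\infty d(y)y^{-p-1}dy,\qquad c_k(\omega)=\int_0^{2\pi}|\cos\vartheta|^pe^{-2ik\vartheta}\frac{d\vartheta}{2\pi}.$$

**Lemma 6.** $|M(\omega)c_k(\omega)|\ge c\,e^{-2|\omega|}/(1+k^2)$.

*Proof:* Integration by parts gives $M(\omega)=\varphi(2)I(2)/p$, where
$$I(u)=\int_0^\infty e^{-y^2/2}\sinh(uy)\,y^{-p}dy.$$
A second integration by parts gives $I''=uI'-i\omega I$. Also $I(0)=0$ and $I'(0)=2^{-p/2}\Gamma(1-p/2)\ne0$.

The differential equation implies $(|I|^2)''=2|I'|^2+u(|I|^2)'$. Hence $|I|''\ge u|I|'$ wherever $I\ne0$. The derivative $|I|'$ starts at $|I'(0)|>0$, so it never decreases, and $|I(2)|\ge2|I'(0)|$. Since $|\Gamma(\frac12+iy)|^2=\pi/\cosh\pi y$, we obtain $|M(\omega)|\ge ce^{-\pi|\omega|/4}/|p|$.

The classical beta integral gives
$$c_0=\frac{\Gamma(1+i\omega/2)}{\sqrt\pi\,\Gamma(3/2+i\omega/2)},\qquad c_{k+1}=\frac{p/2-k}{p/2+k+1}\,c_k,\qquad c_{-k}=c_k.$$
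For $k\ge0$, the ratio has modulus at least $|2k-1|/(2k+3)$. Thus $|c_k|\ge|c_0|/|4k^2-1|$. Finally, $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ and $|\Gamma(\frac32+iy)|\le1$ give $|c_0|\ge ce^{-\pi|\omega|/4}$. Multiplying these bounds proves the lemma. ∎

### C. The bumps

Let $L$ be a large integer with $m\le e^L$. Define
$$b(x)=e^{-x^2}\,\frac{\sin\pi Lx}{\pi Lx},\qquad F_m(\alpha)=\Big(\frac{\sin m\alpha}{m\sin\alpha}\Big)^2.$$
For the $K=mL^2$ indices $\iota=(j,l)$ with $0\le j<L^2$ and $0\le l<m$, put
$$\beta_\iota(z)=b(x-j/L)\,F_m(\alpha-\pi l/m).$$
The squares of the integer translates of $\sin(\pi u)/(\pi u)$ sum to one, and $\sum_lF_m(\alpha-\pi l/m)=1$. Hence $\sum_\iota\beta_\iota(z)^2\le1$.

Write $e^xb(x)=\int\hat b(\omega)e^{i\omega x}d\omega$. The function $\hat b$ is the convolution of the uniform density on $[-\pi L,\pi L]$ with a function of modulus $Ce^{-\omega^2/4}$. Therefore
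$$\int|\hat b(\omega)|e^{2|\omega|}d\omega\le Ce^{2\pi L}.$$
The Fejér kernel $F_m$ is a convex combination of the functions $e^{2ik\alpha}$ with $|k|<m$. Moreover,
$$|z|^2b(x-j/L)=e^{j/L}\int\hat b(\omega)e^{-i\omega j/L}e^{px}d\omega.$$
We can therefore invert (10) term by term and take real parts. By Lemma 6, this gives a real function $\tilde\nu_\iota$ with
$$\mathcal T\tilde\nu_\iota(z)=|z|^2\beta_\iota(z),\qquad|\tilde\nu_\iota|\le Cm^2e^{(2\pi+1)L}e^{-t}\le e^{10L-t}.$$
Fubini's theorem applies because $\int\min(1,e^{2t})e^{-t}dt<\infty$.

Let $\nu_\iota=\tilde\nu_\iota\mathbf 1\{|t|\le12L\}$ and $\delta_\iota=\bar H_{\nu_\iota}$. The truncation changes $\mathcal T\tilde\nu_\iota(z)$ by at most $(1+|z|^2)e^{-2L}$. Since $v\ge1$,
$$\Big|\delta_\iota(a)-E\big[|J|^2\beta_\iota(\sqrt vJ)\big]\Big|\le2e^{-2L}.$$
Let $a_\iota$ be the action with $J=\pm e^{i\pi l/m}$, $P=1$ and $\rho=e^{-2j/L}$. For large $L$, Cauchy–Schwarz and $E|J|^2\le1$ give
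$$\sum_\iota\delta_\iota(a)^2\le2\ \text{ for every action }a,\qquad\delta_\iota(a_\iota)\ge0.9.\tag{11}$$

### D. A flat background

The integral $\int_0^\infty H'(u)u^{-\lambda}du$ is continuous in $\lambda\in[0,2)$. By Lemma 4, it equals $-H(0)<0$ at $\lambda=0$ and tends to $+\infty$ as $\lambda\to2$. Fix $\lambda\in(0,2)$ at which it vanishes.

For $\epsilon>0$ and $t_0=49L/(2-\lambda)$, define
$$\nu_0=\epsilon\,e^{46L}e^{-(2+\lambda)t}\,\mathbf 1\{t\ge-t_0\}.$$
Then $\nu_0\ge\epsilon|\nu_\iota|$ for every $\iota$. Furthermore,
$$\frac{\mathcal T\nu_0(z)}{|z|^2}=\epsilon e^{46L}\int_0^{2\pi}\cos^2\vartheta\;G(|z\cos\vartheta|)\frac{d\vartheta}{2\pi},\qquad G(y)=\int_{-t_0}^\infty H(ye^t)e^{-\lambda t}dt.$$
By the choice of $\lambda$,
$$G'(y)=-y^{\lambda-1}\int_0^{ye^{-t_0}}H'(u)u^{-\lambda}du.$$
This integral is nonnegative, because its integrand is first positive, then negative, and has total integral zero. Together with $H'(u)\le Cu$, this gives
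$$0\le G(0)-G(y)\le Cy^2e^{-49L}.$$
Put $H_0=\frac12\epsilon e^{46L}G(0)$. The actions $a_\iota$ have $v\le e^{2L}$, so for large $L$,
$$\bar H_{\nu_0}(a)\le H_0\ \text{ for every action }a,\qquad\bar H_{\nu_0}(a_\iota)\ge H_0-0.1\epsilon.\tag{12}$$

### E. The testing argument

Both the mass of $\nu_0$ and its integral of $|h|^2$ are at most $\epsilon e^{C_1L}$, for an absolute constant $C_1$. Take
$$L=\lfloor2c_0\log n\rfloor,\qquad\epsilon=c_1\sqrt{K/n},\qquad c_1\le1.$$
Then $m\le e^L$ for large $n$. For a small absolute $c_0$, we also have $\epsilon e^{C_1L}\to0$, uniformly in $m$. So for large $n$, the functions $\nu_0$ and $\nu_0+\epsilon\nu_\iota$ all define fading laws. Lemma 5 applies to them, since $\bar H\le E|h|^2$.

Let $\mathbb P_0$ and $\mathbb P_\iota$ be the corresponding laws of the first $n$ slots. The chain rule and (11) give
$$\frac1K\sum_\iota\mathrm{KL}(\mathbb P_0\|\mathbb P_\iota)\le\frac{Cn\epsilon^2}K=Cc_1^2.$$
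Let $\bar\delta_\iota=\frac1n\sum_t\delta_\iota(a_t)$. By (11), $|\bar\delta_\iota|\le\sqrt2$ and $\frac1K\sum_\iota\bar\delta_\iota\le\sqrt{2/K}$. For small $c_1$ and large $n$, Pinsker's inequality gives
$$\frac1K\sum_\iota E_\iota\bar\delta_\iota\le\sqrt{2/K}+Cc_1\le0.3.$$
By Lemma 5, (11) and (12), the regret under $\mathbb P_\iota$ is at least $cn\epsilon(0.8-E_\iota\bar\delta_\iota)$. Its average over $\iota$ is thus at least $cn\epsilon/2$, which is of order $\sqrt{mn}\log n$. ∎

## Appendix E: Proof of Theorem 4

We construct a curve of victims that have the same optimal error rate but different optimal pulsing ratios.

Write $H_s$ for the function of Lemma 4 and $H_s^*=H_s(y_s)$. Both $y_s$ and $H^*_s$ are smooth in $s$, by the implicit function theorem. Fix $s_0\in(\sqrt3,2)$. For $s>s_0$, define a constant gain $h_s>0$ and a ratio $\rho_s$ by
$$Q(s)+h_s^2H_s^*=Q(s_0),\qquad\rho_s=\frac{h_s^2}{y_s^2}=\frac{Q(s_0)-Q(s)}{H_s^*\,y_s^2}.$$
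At $s_0$, the last expression vanishes and has positive derivative. We can therefore choose a nondegenerate compact interval $\mathcal I\subset(s_0,2)$ on which $0<\rho_s<1$, $d\rho_s/ds>0$, and $h_s$ is small enough for Lemma 5. All constants below are uniform on $\mathcal I$.

Define
$$\operatorname{dist}(a,a')=|P-P'|+|\rho-\rho'|+\mathbf 1\{\mathcal J\ne\mathcal J'\},\qquad a_s=(\mathrm{BPSK},1,\rho_s).$$
For AWGN and QPSK we have $E(\operatorname{Re}J)^2=1/2$, so $\bar H\le h_s^2H_s^*/2$. For BPSK, $\bar H=h_s^2H_s(h_s\sqrt v)$. This has a unique, nondegenerate maximum at $1/v=\rho_s$ and tends to $0$ as $v\to\infty$. Lemma 5 therefore gives
$$\Delta_s(a)\ge c\operatorname{dist}(a,a_s)^2.\tag{13}$$

The derivative $\partial_sS_s(a)$ is bounded over all actions, since $\rho\sqrt v\le\sqrt{P_{\max}}$, and it is smooth near $a_s$. It vanishes at $a=a_s$, because $S_s(a_s)=Q(s_0)$ for all $s$ and $\partial_\rho S_s(a_s)=0$. Hence $|\partial_sS_s(a)|\le C\operatorname{dist}(a,a_s)$.

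Let $s$ and $s'=s+n^{-1/4}$ lie in $\mathcal I$. Integrating the last bound and using (13), we get
$$\big(S_{s'}(a)-S_s(a)\big)^2\le C\big(n^{-1/2}\Delta_s(a)+n^{-1}\big).$$
By the chain rule, $\mathrm{KL}(\mathbb P_s\|\mathbb P_{s'})\le C(1+R_n(s)/\sqrt n)$.

Also, (13) gives $\Delta_s(a)+\Delta_{s'}(a)\ge cn^{-1/2}$ for every $a$. Let $\mathcal E$ be the event that $\sum_t\Delta_s(a_t)\ge c\sqrt n/2$. The Bretagnolle–Huber inequality [19, Theorem 14.2] states that $\mathbb P_s(\mathcal E)+\mathbb P_{s'}(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_s\|\mathbb P_{s'})}$. Therefore
$$R_n(s)+R_n(s')\ge\frac{c\sqrt n}4\exp\big(-C-CR_n(s)/\sqrt n\big).$$
It follows that $\max(R_n(s),R_n(s'))\ge c_2\sqrt n$, for some $c_2>0$ independent of $s$ and $n$.

For fixed $n$, the regret $R_n(s)$ is continuous in $s$, because $S_s(a)$ is continuous in $s$ uniformly in $a$. The sets
$$\{s\in\mathcal I:\ R_n(s)\le c_2\sqrt n/2\text{ for all }n\ge n_1\},\qquad n_1=1,2,\dots,$$
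are therefore closed. By the previous paragraph, none of them contains an interval. By Baire's theorem they do not cover $\mathcal I$. Any $s\in\mathcal I$ outside their union has $\limsup_nR_n(s)/\sqrt n\ge c_2/2$. ∎
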